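\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tra}[1]{{#1}^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tP}{\tilde{\mathcal{P}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tQ}{\tilde{\mathcal{Q}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\begin{frontmatter}
\title{Existence and persistence of quadratic choreographies}
\author{Claude}
\date{Autonomous unpublished manuscript}

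\begin{abstract}
For $n$ particles with quadratic interactions in $\R^d$, Ryckelynck and Smoch obtained choreographic solutions of the classical and discrete Euler-Lagrange equations when the spectrum of the relative motion is simple, imaginary and commensurable. We show that, for a consistent scale derivative and $d\geq2$, their discrete hypothesis holds for at most finitely many time delays, and we replace it with a necessary and sufficient condition. We then determine which classical choreographies are limits of discrete ones. For real equations satisfying the nondegeneracy assumptions of these authors, they are exactly those with at most two frequencies. With two frequencies, the admissible delays form a countable set, dense near $0$, and we find the sharp rate at which the periods diverge. The obstruction for three frequencies comes from a theorem of Bombieri, Masser and Zannier on curves in algebraic tori.
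\end{abstract}
\end{frontmatter}

\section{Introduction}

In the discrete calculus of variations which goes back to Cresson \cite{Cre}, the velocity in a lagrangian gives way to a scale derivative
\begin{equation}
\Box_\eps\bx(t)=\frac1\eps\sum_{j=-N}^N\gamma_j\,\bx(t+j\eps),\qquad\gamma_j\in\C,
\label{box}
\end{equation}
where $\eps>0$ is a time delay. Ryckelynck and Smoch studied the resulting equations for quadratic lagrangians in \cite{RS1,RS2}, and for systems of $n$ identical particles of $\R^d$ in \cite{RS}. Their equations contain cut-off functions, which act only within a distance $2N\eps$ of the ends of the time interval. Since our subject is periodic motion, we work on $\R$ and omit them.

Both the classical Euler-Lagrange equations (C.E.L.) and the discrete ones (D.E.L.) are solved by exponentials $e^{\lambda t}$. The values of $\lambda$ which govern the motion about the center of mass form two sets, $\cQ_0$ and $\tQ_0$. Theorem 5.1 of \cite{RS} provides choreographies, that is, periodic solutions of the form $\bx_j(t)=\bu(t+jT/n)$. It requires that $\cQ_0$ consist of $2d$ and $\tQ_0$ of $4Nd$ distinct numbers, all imaginary, and commensurable within each set. We improve this theorem in three ways.
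\begin{enumerate}
\item A choreography of $n$ distinct particles exists if and only if there is an equilibrium and \emph{one} of these numbers is imaginary and nonzero (Theorem \ref{thmexist}).
\item Under weaker assumptions than those of the convergence theorem \cite[Theorem 4.2]{RS}, a classical choreography with three or more frequencies is never a limit of periodic solutions of D.E.L., whatever their periods. For real equations with simple roots, a choreography with one frequency persists for all small $\eps$. One with two frequencies persists for a countable dense set of small delays, with periods of order at least $\eps^{-2}$, and we compute the optimal exponent and constant. This is our main result (Theorem \ref{thmconv}).
\item We classify the nondegenerate consistent systems whose whole discrete spectrum is commensurable for infinitely many $\eps$ (Theorem \ref{thmiso}). There is none with $d\geq2$ and $|\cQ_0|=2d$.
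\end{enumerate}

The first point is elementary. For classical planar systems, the underlying Fourier criterion may be found in Escobar-Ruiz and Fernandez-Guasti \cite{EF}. Motions with one frequency, namely relative equilibria, are carried over to the discrete $n$-body problem in \cite{RS3}. The idea of obtaining a dense set of choreographies by tuning a ratio of two frequencies is known from the newtonian problem \cite{CF,CDG}. What appears to be new is the treatment of the discrete roots as algebraic functions of $\eps$. We show that their behaviour at $\eps=\infty$ makes any three essentially distinct roots multiplicatively independent, even with a gyroscopic term. The finiteness theorems of Bombieri, Masser and Zannier \cite{BMZ1,BMZ2} and of Liardet \cite{Lia} then apply.

Section 2 recalls the equations and gives the existence criterion. Section 3 studies the discrete roots. The convergence of choreographies is treated in Section 4, and the commensurability of the whole spectrum in Section 5. In Section 6 we apply the results to the examples of \cite{RS}.

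\section{Equations of motion and existence of choreographies}

Let $n\geq2$. We fix real symmetric $d\times d$ matrices $J_1,\ldots,J_4$, a real skew-symmetric matrix $J_5$ and vectors $J_6,J_7\in\R^d$. The lagrangian of \cite{RS}, for positions $\bx_j$ and velocities $\by_j$, is
\begin{align*}
\mathcal L={}&\sum_{j=1}^n\Big(\tfrac12\tra{\by_j}J_1\by_j+\tfrac12\tra{\bx_j}J_2\bx_j+\tra{\bx_j}J_5\by_j+\tra{J_6}\by_j+\tra{J_7}\bx_j\Big)\\
&+\sum_{j\neq k}\big(\tra{\by_j}J_3\by_k+\tra{\bx_j}J_4\bx_k\big).
\end{align*}
As in \cite{RS}, we write $\Box_{-\eps}\bx(t)=\eps^{-1}\sum_j\gamma_j\bx(t-j\eps)$ for the transpose of (\ref{box}). For $\nu\in\{0,n\}$ we put
\begin{gather*}
A_\nu=J_1+2(\nu-1)J_3,\qquad C_\nu=-J_2-2(\nu-1)J_4,\\
g(\zeta)=\sum_j\gamma_j\zeta^j,\qquad F(\zeta)=g(\zeta)g(1/\zeta),\qquad G(\zeta)=g(\zeta)-g(1/\zeta).
\end{gather*}
With $\bx_s=\sum_j\bx_j$ and $\tilde J_7=J_7+g(1)J_6/\eps$, the equations $\Box_{-\eps}\partial_{\by_j}\mathcal L+\partial_{\bx_j}\mathcal L=0$ which make up D.E.L. read
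\[
-A_0\Box_{-\eps}\Box_\eps\bx_j-J_5(\Box_\eps-\Box_{-\eps})\bx_j+C_0\bx_j=2J_3\Box_{-\eps}\Box_\eps\bx_s+2J_4\bx_s+\tilde J_7 .
\]
One obtains C.E.L. by replacing $\Box_{\pm\eps}$ with $\pm d/dt$ and $\tilde J_7$ with $J_7$. A solution is a family $\bX=(\bx_1,\ldots,\bx_n)$ of functions $\R\to\C^d$, continuous for D.E.L. and of class $\mathcal C^2$ for C.E.L. We call D.E.L. \emph{real} if $F$, $GJ_5$ and $\tilde J_7$ have real coefficients. This covers real $\gamma_j$ and the complex operators of Section 6.

For $q\in\Z$, let $\nu(q)=n$ if $n$ divides $q$ and $\nu(q)=0$ otherwise, and set
\[
\bz_q=\frac1n\sum_{j=1}^ne^{-2i\pi qj/n}\bx_j .
\]
In these variables D.E.L. splits into the equations
\begin{equation}
-A_{\nu(q)}\Box_{-\eps}\Box_\eps\bz_q-J_5(\Box_\eps-\Box_{-\eps})\bz_q+C_{\nu(q)}\bz_q=
\begin{cases}\tilde J_7&\text{if }n\mid q,\\0&\text{otherwise,}\end{cases}
\label{split}
\end{equation}
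and C.E.L. splits likewise. The classical and discrete left-hand sides act on $e^{\lambda t}\bv$ through the matrices
\begin{align*}
\cP_\nu(\lambda)&=\lambda^2A_\nu-2\lambda J_5+C_\nu,\\
\tP_\nu(\eps,\lambda)&=-\eps^{-2}F(e^{\lambda\eps})A_\nu-\eps^{-1}G(e^{\lambda\eps})J_5+C_\nu .
\end{align*}
Let $\cQ_\nu$ and $\tQ_\nu$ be the sets of zeros of their determinants. They are symmetric about $0$, since changing $\lambda$ into $-\lambda$ transposes both matrices.

If $\bu$ is $T$-periodic, the \emph{choreography generated by $(\bu,T)$} is the family $\bx_j(t)=\bu(t+jT/n)$. We denote by $\bu_k$ the coefficient of $e^{2i\pi kt/T}$ in the Fourier series of $\bu$.

\begin{theorem}\label{thmexist}
Let the $J_k$, the $\gamma_j$ and $\eps>0$ be arbitrary.
\begin{enumerate}
\item The choreography generated by $(\bu,T)$ solves D.E.L. if and only if
\[
\tP_n(\eps,0)\bu_0=\tilde J_7\quad\text{and}\quad\tP_{\nu(k)}(\eps,2i\pi k/T)\bu_k=0\ \text{ for all }k\neq0 .
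\]
\item D.E.L. has a choreographic solution with pairwise distinct functions $\bx_j$ if and only if
\[
\tilde J_7\in\operatorname{Im}\tP_n(\eps,0)\quad\text{and}\quad\tQ_0\cap i\R^\star\neq\emptyset .
\]
If D.E.L. is real, this solution may be chosen real.
\end{enumerate}
The same statements hold for C.E.L., with $\cP_\nu$, $\cQ_0$ and $J_7$.
\end{theorem}

\begin{proof}
For a choreography, the $k$-th Fourier coefficient of $\bz_q$ is $\bu_k$ if $k\equiv q\pmod n$, and $0$ otherwise. The first statement follows by comparing Fourier coefficients in (\ref{split}).

If the $\bx_j$ are distinct, then $\bu_k\neq0$ for some $k$ not divisible by $n$, so the conditions of the second statement are necessary. Conversely, choose $\omega>0$ and $\bv\neq0$ with $\tP_0(\eps,i\omega)\bv=0$, and $\bu_0$ with $\tP_n(\eps,0)\bu_0=\tilde J_7$. Then $\bu=\bu_0+e^{i\omega t}\bv$ and $T=2\pi/\omega$ generate a solution. In the real case, so do $\operatorname{Re}\bu$ and $T$. The $\bx_j$ are distinct because $T$ is the least period. The proof for C.E.L. is the same.
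\end{proof}

\begin{remark}\rm
The second statement contains \cite[Theorem 5.1(3)]{RS}. The first one shows that the center of mass of a choreography may move, through the harmonics divisible by $n$. We allow this in what follows.
\end{remark}

\section{Roots of the discrete eigenvalue problem}

\subsection{Preliminaries on the branches}

From now on the scale derivative is \emph{consistent}: $\Box_\eps1=0$ and $\Box_\eps t=1$, that is, $g(1)=0$ and $g'(1)=1$. Then
\begin{equation}
F(e^x)=-x^2+O(x^4),\qquad G(e^x)=2x+O(x^3),
\label{taylor}
\end{equation}
the first function being even and the second odd. Hence $\tP_\nu$ is an entire function of $(\eps^2,\lambda)$, with $\tP_\nu(0,\lambda)=\cP_\nu(\lambda)$. Moreover $\tP_\nu(\eps,0)=C_\nu$ and $\tilde J_7=J_7$.

We fix a nonempty subset $\cV$ of $\{0,n\}$ and assume that
\begin{equation}
\det A_\nu\det C_\nu\neq0\ \text{ for }\nu\in\cV,\qquad\text{and}\qquad\big(\gamma_{-N}\gamma_N\neq0\ \text{ or }\ J_5=0\big).
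\tag{H}\label{H}
\end{equation}
The hypotheses of \cite[Theorem 4.2]{RS} imply consistency and \eqref{H} for $\cV=\{0,n\}$. Here the roots need not be simple.

Let $A,B,C$ be the block diagonal matrices of size $D=d|\cV|$ with respective blocks $A_\nu,J_5,C_\nu$, $\nu\in\cV$, and let
\[
R(\eps,\zeta)=\det\big(\eps^2C-\eps G(\zeta)B-F(\zeta)A\big).
\]
Thus $R(\eps,e^{\lambda\eps})=\eps^{2D}\prod_{\nu\in\cV}\det\tP_\nu(\eps,\lambda)$. By transposition, $R$ is invariant under $\eps\mapsto-\eps$ and under $\zeta\mapsto1/\zeta$. We also have
\begin{equation}
R(0,\zeta)=\det(-A)F(\zeta)^D,\qquad R(\eps,1)=\eps^{2D}\det C .
\label{special}
\end{equation}
Let $\delta\geq1$ be the highest exponent in $F$, so that $\delta=2N$ if $\gamma_{-N}\gamma_N\neq0$. In both cases of \eqref{H}, the exponents of $\zeta$ in $G(\zeta)B$ lie in $[-\delta/2,\delta/2]$. Therefore $\zeta^{\delta D}R$ is a polynomial of degree $2\delta D$ in $\zeta$ over $\C[\eps]$, whose first and last coefficients are nonzero constants.

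Let $\mathcal S$ be the compact Riemann surface of its splitting field over $\C(\eps)$. Then $\eps$ and the roots $\xi$ of this polynomial are meromorphic functions on $\mathcal S$. We call these roots the \emph{branches}. If $s\in\mathcal S$ and $\eps(s)\neq\infty$, the numbers $\xi(s)$ lie in $\C^\star$ and are the roots of $R(\eps(s),\cdot)$, with their multiplicities. The inverse of a branch is a branch. Two branches $\xi,\xi'$ are \emph{associated} if $\xi'/\xi$ or $\xi'\xi$ is constant. This is an equivalence relation.

\subsection{The case of small delays}

We fix $o\in\mathcal S$ with $\eps(o)=0$, and we call a branch \emph{principal} if $\xi(o)=1$. The next proposition is essentially \cite[Theorem 4.2]{RS}, in the form that we need.

\begin{proposition}\label{propsmall}
There are $2D$ principal branches, counted with multiplicity. Near $o$ they have the form $\xi=\exp(\eps\lambda_\xi)$ with $\lambda_\xi$ holomorphic. If $\Delta$ is an open disk centered at $0$ containing $\bigcup_{\nu\in\cV}\cQ_\nu$, then for all $s$ in a neighbourhood of $o$ the $\lambda_\xi(s)$ are the zeros in $\Delta$ of $\prod_{\nu\in\cV}\det\tP_\nu(\eps(s),\cdot)$. Two associated principal branches are equal or inverse, and so satisfy $\lambda_{\xi'}(o)=\pm\lambda_\xi(o)$.
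\end{proposition}

\begin{proof}
By (\ref{taylor}) and (\ref{special}), $1$ is a root of $R(0,\cdot)$ of order $2D$, which gives the count. By Hurwitz's theorem, $\prod_\nu\det\tP_\nu(\eps,\cdot)$ has $2D$ zeros $\lambda$ in $\Delta$ for small $\eps$, and they tend to those of $\prod_\nu\det\cP_\nu$. For $s\neq o$ close to $o$, the map $\lambda\mapsto e^{\eps(s)\lambda}$ is injective on $\Delta$ and takes values close to $1$, while the other branches stay away from $1$. It therefore sends these zeros onto the values of the principal branches. So $\lambda_\xi=(\log\xi)/\eps$ is bounded near $o$ and extends holomorphically to $o$. Finally, a constant quotient or product of two principal branches equals its value at $o$, which is $1$.
\end{proof}

\subsection{The case of large delays}

Although only small delays matter for convergence, the relations between branches are best seen at $\eps=\infty$.

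\begin{proposition}\label{proplarge}
No branch is constant. If $m\leq3$ and $\xi_1,\ldots,\xi_m$ are pairwise non-associated branches, then $\xi_1^{a_1}\cdots\xi_m^{a_m}$ is nonconstant for every $a\in\Z^m\setminus\{0\}$.
\end{proposition}

\begin{proof}
Let $s$ be a pole of $\eps$, of order $k_s$. Let $\xi$ be a branch and $l=|\operatorname{ord}_s\xi|$. At $s$, the function $F(\xi)$ has a pole of order exactly $\delta l$ if $l>0$, and is bounded if $l=0$. The matrix $G(\xi)B$ has a pole of order at most $\delta l/2$. Consider the singular matrix
\[
\eps^2C-\eps G(\xi)B-F(\xi)A .
\]
If $\delta l<2k_s$, its quotient by $\eps^2$ tends to $C$ at $s$. If $\delta l>2k_s$, its quotient by $F(\xi)$ tends to $-A$. Both limits are invertible, which is impossible. Hence
\[
\operatorname{ord}_s\xi=\sigma_s(\xi)\,\frac{2k_s}{\delta},\qquad\sigma_s(\xi)\in\{-1,1\}.
\]
In particular $\xi$ is not constant. Let $\sigma(\xi)$ be the vector of these signs, indexed by the poles of $\eps$. Since the branches have no other zeros or poles, $\prod\xi_\ell^{a_\ell}$ is constant if and only if $\sum a_\ell\sigma(\xi_\ell)=0$. It follows that the $2m$ vectors $\pm\sigma(\xi_\ell)$ are distinct.

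A subspace of dimension $b$ contains at most $2^b$ vectors with entries $\pm1$, because it projects injectively onto some $b$ coordinates (an observation usually credited to Odlyzko \cite{Odl}). For $m\leq3$ we have $2m>2^{m-1}$. So the $\sigma(\xi_\ell)$ are linearly independent.
\end{proof}

To pass from identities between functions to coincidences at single delays, we use the following theorem of Bombieri, Masser and Zannier. It is proved in \cite{BMZ1} for curves over $\overline{\mathbb Q}$ and in \cite{BMZ2} for complex curves.

\begin{theorem}\label{thmBMZ}
Let $\mathcal K\subset(\C^\star)^m$, $m\geq2$, be an irreducible algebraic curve on which no monomial $Z^a$, $a\in\Z^m\setminus\{0\}$, is constant. Then the set of points of $\mathcal K$ which satisfy $Z^a=Z^b=1$ for some linearly independent $a,b\in\Z^m$ is finite.
\end{theorem}

\begin{corollary}\label{corfinite}
There are only finitely many $s\in\mathcal S$ at which three pairwise non-associated branches take their values in one cyclic subgroup of $\C^\star$.
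\end{corollary}

\begin{proof}
It is enough to treat one triple $(\xi_1,\xi_2,\xi_3)$. It defines a map with finite fibres from $\mathcal S\setminus\eps^{-1}(\infty)$ to $(\C^\star)^3$. By Proposition \ref{proplarge}, the Zariski closure of the image satisfies the hypothesis of Theorem \ref{thmBMZ}. A point $(\vartheta^{l_1},\vartheta^{l_2},\vartheta^{l_3})$ satisfies $Z^a=1$ for all $a\in\Z^3$ orthogonal to $(l_1,l_2,l_3)$, and these vectors form a lattice of rank at least $2$.
\end{proof}

\section{Convergence of choreographies}

Let $\bX$ be a nonconstant choreographic solution of C.E.L., generated by $(\bu,T)$. We take $\cV=\{\nu(k):k\neq0,\ \bu_k\neq0\}$ and assume \eqref{H}. In particular, nothing is asked of $A_n$ and $C_n$ when the center of mass is at rest. By Theorem \ref{thmexist},
\[
\bu(t)=\bu_0+\sum_{\ell=1}^r\big(e^{i\omega_\ell t}\bu_{k_\ell}+e^{-i\omega_\ell t}\bu_{-k_\ell}\big),\qquad\omega_\ell=\frac{2\pi k_\ell}T,
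\]
where $0<k_1<\cdots<k_r$ and $(\bu_{k_\ell},\bu_{-k_\ell})\neq(0,0)$. We say that $\bX$ has the $r$ \emph{frequencies} $\omega_1,\ldots,\omega_r$.

A \emph{periodic approximation} of $\bX$ is a family of periodic solutions $\bX_\eps$ of D.E.L., indexed by a sequence of delays $\eps\to0$, which tends to $\bX$ in the sense of distributions on some nonempty open interval. The periods are arbitrary, and the $\bX_\eps$ need not be choreographies.

The set $\tQ_\nu$ is invariant under translation by $2i\pi/\eps$, so $\bX_\eps$ may have infinitely many harmonics. The first lemma deals with this. We call $\mu\in\R$ an \emph{exponent} of a periodic function if $e^{i\mu t}$ has a nonzero coefficient in its Fourier series.

\begin{lemma}\label{lemexp}
Let $\eps$ run through a sequence tending to $0$. Let $f_\eps$ be continuous periodic functions whose exponents lie in at most $K$ classes modulo $2\pi/\eps$, with $K$ fixed. Suppose that $f_\eps$ tends to a trigonometric polynomial $f$ in $\mathcal D'(I)$, where $I$ is a nonempty open interval. Then each exponent $\omega$ of $f$ is a limit of exponents of $f_\eps$.
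\end{lemma}

\begin{proof}
Otherwise, along a subsequence, $f_\eps$ has no exponent in a fixed neighbourhood of $\omega$. Choose $K$ numbers in $]-\pi/\eps,\pi/\eps]$ whose classes contain all the exponents of $f_\eps$. After a further extraction, each of them, say $\mu$, has a limit $\mu_\infty\in[-\infty,\infty]$. With $\tau_xf(t)=f(t+x)$, we attach to $\mu$ the operator
\[
\begin{cases}
\ \dfrac{\tau_\eps-e^{i\mu\eps}}{\eps}&\text{if }\mu_\infty\in\R\setminus\{\omega\},\\[3mm]
\ \dfrac{\tau_\eps-e^{i\mu\eps}}{1-e^{i\mu\eps}}=1+\dfrac{\eps}{1-e^{i\mu\eps}}\,\dfrac{\tau_\eps-1}\eps&\text{if }\mu_\infty=\pm\infty,\\[3mm]
\ \dfrac1\eps\displaystyle\int_0^\eps e^{-i\mu x}\tau_x\,dx&\text{if }\mu_\infty=\omega .
\end{cases}
\]
The first two operators annihilate $e^{i(\mu+2\pi a/\eps)t}$ for all $a\in\Z$. The third does so for $a\neq0$, and in that case $\mu$ itself is not an exponent of $f_\eps$ when $\eps$ is small. So the product $L_\eps$ of these $K$ commuting operators annihilates every Fourier coefficient of $f_\eps$, and $L_\eps f_\eps=0$.

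The first operator tends to $d/dt-i\mu_\infty$ and the third to the identity. So does the second tend to the identity, because $|1-e^{i\mu\eps}|\geq2\eps|\mu|/\pi$. More precisely, by Taylor's formula, the transpose of each operator maps a sequence converging in $\mathcal D(I)$ to a sequence converging in $\mathcal D(I)$ to the expected limit. Thus $\tra{L_\eps}\varphi\to\tra L\varphi$ in $\mathcal D(I)$ for each test function $\varphi$, where $L$ is a product, possibly empty, of factors $d/dt-i\mu_\infty$ with $\mu_\infty\neq\omega$. The Banach-Steinhaus theorem gives
\[
\langle Lf,\varphi\rangle=\lim\langle f_\eps,\tra{L_\eps}\varphi\rangle=0 .
\]
But $Lf$ is a trigonometric polynomial having $\omega$ as an exponent, so it cannot vanish on $I$.
\end{proof}

The second lemma continues the classical modes. It uses the assumption
\begin{equation}
\text{each }i\omega_\ell\text{ is a simple zero of }\det\cP_{\nu(k_\ell)},\quad\text{or}\quad J_5=0,
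\tag{S}\label{S}
\end{equation}
which also follows from the hypotheses of \cite[Theorem 4.2]{RS}.

\begin{lemma}\label{lemcont}
Assume \eqref{S}. There are functions $\omega_\ell(\eps)$ and $\bu_{\pm k_\ell}(\eps)$, holomorphic in $\eps^2$ near $0$ and equal to $\omega_\ell$ and $\bu_{\pm k_\ell}$ at $0$, such that $\pm i\omega_\ell(\eps)$ is the only point of $\tQ_{\nu(k_\ell)}$ near $\pm i\omega_\ell$, and
\[
\tP_{\nu(k_\ell)}(\eps,\pm i\omega_\ell(\eps))\,\bu_{\pm k_\ell}(\eps)=0 .
\]
If D.E.L. is real, then $\omega_\ell(\eps)$ is real for small real $\eps$.
\end{lemma}

\begin{proof}
Let $\nu=\nu(k_\ell)$. If the zero is simple, the implicit function theorem gives $\omega_\ell(\eps)$. The matrix $\cP_\nu(\pm i\omega_\ell)$ has rank $d-1$, so a column of its adjugate spans its kernel. We take for $\bu_{\pm k_\ell}(\eps)$ a constant multiple of the same column of the adjugate of $\tP_\nu(\eps,\pm i\omega_\ell(\eps))$.

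If $J_5=0$, then $\tP_\nu(\eps,i\mu)=C_\nu-\eps^{-2}F(e^{i\mu\eps})A_\nu$, and $\omega_\ell^2$ is an isolated zero of $x\mapsto\det(C_\nu-xA_\nu)$. We define $\mu=\omega_\ell(\eps)$ implicitly by $\eps^{-2}F(e^{i\mu\eps})=\omega_\ell^2$, and we keep the vectors constant.

If D.E.L. is real, $\tP_\nu(\eps,i\mu)$ is hermitian for real $\eps$ and $\mu$. The zeros $\mu$ of its determinant are then symmetric about the real axis, and uniqueness shows that $\omega_\ell(\eps)$ is real.
\end{proof}

\begin{theorem}\label{thmconv}
Let $\Box_\eps$ be consistent, let $\bX$ be a choreographic solution of C.E.L. with $r\geq1$ frequencies, and assume \eqref{H}.
\begin{enumerate}
\item If $r\geq3$, then $\bX$ has no periodic approximation.
\item Let $r\leq2$ and assume \eqref{S}. Then $\bX$ has a periodic approximation if and only if the $\omega_\ell(\eps)$ are real for all small real $\eps$, as they are when D.E.L. is real. In that case there exist $\eps_0,K>0$ and $E\subset\,]0,\eps_0[$ such that, for each $\eps\in E$, D.E.L. has a choreographic solution $\bX_\eps$ with
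\begin{equation}
|\bX_\eps(t)-\bX(t)|\leq K\eps^2(1+|t|),\qquad t\in\R .
\label{rate}
\end{equation}
The set $E$ is the whole interval if $r=1$, and a countable dense subset if $r=2$.
\item Let $r=2$, assume \eqref{S}, and let the $\omega_\ell(\eps)$ be real. Then
\begin{equation}
W(\eps):=\omega_2\,\omega_1(\eps)-\omega_1\,\omega_2(\eps)=w\eps^p+O(\eps^{p+2})
\label{defW}
\end{equation}
with $w\neq0$ and $p\geq2$ even. If choreographies generated by pairs $(\bu_\eps,T_\eps)$ form a periodic approximation of $\bX$, then all but finitely many of their delays lie in $E$, and
\begin{equation}
\liminf_{\eps\to0}\ \eps^pT_\eps\geq\frac{4\pi^2n\gcd(k_1,k_2)}{|w|\,T}.
\label{period}
\end{equation}
For a suitable such approximation, $\eps^pT_\eps$ tends to this bound.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a property of any periodic approximation $\bX_\eps$, with periods $T_\eps$. For each $\ell$, choose $q=\pm k_\ell$ such that $\bu_q\neq0$. Then $\pm\omega_\ell$ is an exponent of the component $\bz_q$ of $\bX$. By (\ref{split}), every nonzero exponent $\mu$ of the component $\bz_{q,\eps}$ of $\bX_\eps$ satisfies $i\mu\in\tQ_{\nu(q)}$, hence $R(\eps,e^{i\mu\eps})=0$. The exponents thus lie in at most $2\delta D+1$ classes modulo $2\pi/\eps$. Lemma \ref{lemexp} provides, for small $\eps$, exponents $\mu_{\ell,\eps}$ of $\bz_{q,\eps}$ such that
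\begin{equation}
\mu_{\ell,\eps}\to\pm\omega_\ell,\qquad i\mu_{\ell,\eps}\in\tQ_{\nu(k_\ell)},\qquad\mu_{\ell,\eps}\in\frac{2\pi}{T_\eps}\Z .
\label{detect}
\end{equation}

\emph{1.} Suppose that $r\geq3$ and that a periodic approximation exists. Choose points $s_\eps\to o$ of $\mathcal S$ above its delays. By Proposition \ref{propsmall}, there are principal branches $\xi_1,\xi_2,\xi_3$ such that $i\mu_{\ell,\eps}=\lambda_{\xi_\ell}(s_\eps)$ along a subsequence. We have $\lambda_{\xi_\ell}(o)=\pm i\omega_\ell$, so these branches are pairwise non-associated. By (\ref{detect}), the three numbers $\xi_\ell(s_\eps)=\exp(i\eps\mu_{\ell,\eps})$ are powers of $\exp(2i\pi\eps/T_\eps)$. This occurs at infinitely many points, contrary to Corollary \ref{corfinite}.

\emph{2.} If there is a periodic approximation, then (\ref{detect}) and Lemma \ref{lemcont} give $\mu_{\ell,\eps}=\pm\omega_\ell(\eps)$ for its small delays. The imaginary part of $\omega_\ell(\eps)$ is real analytic and its zeros accumulate at $0$. It therefore vanishes identically.

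Conversely, let the $\omega_\ell(\eps)$ be real, and take $\eps_0$ so small that they are positive on $[0,\eps_0]$. If $r=1$, we put $E=\,]0,\eps_0[$ and $m_1=k_1$.

Let $r=2$. By Proposition \ref{propsmall} and the identity theorem, $\exp(i\eps\omega_\ell(\eps))$ coincides near $o$ with a principal branch $\xi_\ell$, and $\xi_1,\xi_2$ are not associated. If $W$ vanished identically, we would have $\xi_1^{k_2}=\xi_2^{k_1}$, contrary to Proposition \ref{proplarge}. Since $W$ is even and $W(0)=0$, this proves (\ref{defW}). After reducing $\eps_0$, the analytic function
\[
\rho(\eps)=\frac{\omega_1(\eps)}{\omega_2(\eps)}=\frac{k_1}{k_2}+\frac{w}{\omega_2^2}\,\eps^p+O(\eps^{p+2})
\]
is strictly monotone on $[0,\eps_0]$. Let $E$ be the set of $\eps\in\,]0,\eps_0[$ such that $\rho(\eps)=m_1/m_2$ for some positive integers $m_\ell\equiv k_\ell\pmod n$. Such fractions are dense in $\R_+$, so $E$ is countable and dense in $]0,\eps_0[$.

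In both cases, for $\eps\in E$ we set $T_\eps=2\pi m_1/\omega_1(\eps)$, so that $\omega_\ell(\eps)=2\pi m_\ell/T_\eps$ for each $\ell$, and
\[
\bu_\eps(t)=\bu_0+\sum_{\ell,\pm}e^{\pm i\omega_\ell(\eps)t}\,\bu_{\pm k_\ell}(\eps).
\]
As $\nu(m_\ell)=\nu(k_\ell)$, Theorem \ref{thmexist} shows that $(\bu_\eps,T_\eps)$ generates a solution of D.E.L. Since $m_\ell\equiv k_\ell\pmod n$, its $j$-th particle is
\[
\bu_0+\sum_{\ell,\pm}e^{\pm2i\pi jk_\ell/n}\,e^{\pm i\omega_\ell(\eps)t}\,\bu_{\pm k_\ell}(\eps).
\]
At $\eps=0$ this expression equals $\bx_j(t)$. The amplitudes and the real frequencies vary by $O(\eps^2)$, whence (\ref{rate}).

\emph{3.} The expansion (\ref{defW}) has just been proved. When $\bX_\eps$ is a choreography, the exponents of $\bz_{q,\eps}$ have the form $2\pi m/T_\eps$ with $m\equiv q\pmod n$. As $\mu_{\ell,\eps}=\pm\omega_\ell(\eps)$ for small $\eps$, we obtain $\omega_\ell(\eps)=2\pi m_\ell/T_\eps$ with positive integers $m_\ell\equiv k_\ell\pmod n$. Hence $\eps\in E$. Moreover
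\begin{equation}
\frac{TT_\eps}{4\pi^2}\,W(\eps)=m_1k_2-m_2k_1=(m_1-k_1)k_2-(m_2-k_2)k_1 .
\label{integer}
\end{equation}
This number is a nonzero multiple of $nh$, where $h=\gcd(k_1,k_2)$, and (\ref{period}) follows.

To reach the bound, choose integers $a_1,a_2$ with $a_1k_2-a_2k_1=h\operatorname{sgn}w$, and let $m_\ell=(1+nM)k_\ell+na_\ell$. As the integer $M$ tends to $+\infty$, the difference $m_1/m_2-k_1/k_2$ tends to $0$ with the sign of $w$. So $m_1/m_2=\rho(\eps_M)$ for large $M$, where $\eps_M\in E$ tends to $0$. For the choreographies built above from these integers, (\ref{integer}) equals $nh\operatorname{sgn}w$.
\end{proof}

\begin{remark}\rm
If $\bX$ and D.E.L. are real, we may replace $\bX_\eps$ by its real part. Thus, for real equations satisfying the hypotheses of \cite[Theorem 4.2]{RS}, a choreography in $\R^d$ is a limit of discrete choreographies in $\R^d$ if and only if it has at most two frequencies. Under \eqref{H}, the theorem leaves open only the case where $r\leq2$, $J_5\neq0$ and some $i\omega_\ell$ is a multiple root.
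\end{remark}

\section{Commensurability of the whole discrete spectrum}

We now examine the arithmetic conditions of \cite[Theorem 5.1]{RS}. We keep consistency and \eqref{H}, and we assume that $\gamma_{-N}\gamma_N\neq0$, as in \cite{RS}. The points of $\tQ_\nu$ must be counted modulo $2i\pi/\eps$, and we allow any choice of representatives. Let $\mathcal I$ be the set of $\eps>0$ for which the points of $\bigcup_{\nu\in\cV}\tQ_\nu$ have imaginary and commensurable representatives. Equivalently, $\eps\in\mathcal I$ when all the roots of $R(\eps,\cdot)$ lie in one cyclic subgroup of the unit circle. Besides Corollary \ref{corfinite}, we need the theorem of Liardet \cite{Lia}.

\begin{theorem}\label{thmLia}
Let $\Gamma$ be the group of complex numbers which have a positive power in a given finitely generated subgroup of $\C^\star$. An irreducible curve in $(\C^\star)^2$ on which no monomial $Z^a$, $a\neq0$, is constant contains only finitely many points of $\Gamma^2$.
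\end{theorem}

\begin{theorem}\label{thmiso}
The set $\mathcal I$ is infinite if and only if
\begin{equation}
R(\eps,\zeta)=\det C\,\big(\eps^2-F(\zeta)/c\big)^D
\label{single}
\end{equation}
for some $c>0$, and one of the following conditions holds:
\begin{itemize}
\item[(a)] $F(\zeta)=(2-\zeta^{2N}-\zeta^{-2N})/(4N^2)$;
\item[(b)] $N=1$, and $\eta=-\gamma_{-1}\gamma_1$ is real and greater than $1/8$.
\end{itemize}
In particular, $\mathcal I$ is finite whenever $\bigcup_{\nu\in\cV}\cQ_\nu$ has more than two elements.
\end{theorem}

\begin{proof}
In the first three steps we suppose that $\mathcal I$ is infinite. By Corollary \ref{corfinite}, there are at most two classes of associated branches.

\emph{Step 1. If there are two classes, no quotient of distinct branches is constant.} Suppose that such a quotient equals $\kappa\neq1$, and let $\xi_1,\xi_2$ be non-associated branches. If $\eps(s)\in\mathcal I$, then $\kappa$, $\xi_1(s)$ and $\xi_2(s)$ are powers of one number $\vartheta$. Write $\kappa=\vartheta^a$, where $a\neq0$. Then $\xi_1(s)^a$ and $\xi_2(s)^a$ are powers of $\kappa$. By Proposition \ref{proplarge} and Theorem \ref{thmLia}, applied to the group generated by $\kappa$, there are only finitely many such $s$. This is a contradiction.

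\emph{Step 2. Formula (\ref{single}) holds with $c\in\R^\star$.} Suppose first that there are two non-associated principal branches. They represent both classes. Now $F$ has $4N\geq4$ zeros in $\C^\star$, of which only two are at $1$, so some branch is not principal. It must be a constant multiple of a principal branch, contrary to Step 1.

The only principal branches are therefore some $\xi$ and $1/\xi$, each of multiplicity $D$. The sum of the $2D$ roots of $R(\eps,\cdot)$ near $1$ is an even holomorphic function of $\eps$. Hence $\xi+1/\xi=f(\eps^2)$ near $o$, with $f$ holomorphic near $0$. We have $f'(0)=\lambda_\xi(o)^2$, which is nonzero because $\det C\neq0$. So $f$ is injective near $0$.

Fix $\zeta$ close to $1$. As a polynomial in $x=\eps^2$, $R$ has degree $D$ and leading coefficient $\det C$, and by (\ref{special}) its roots are close to $0$. For each root $x$, the number $\zeta$ is the value of a principal branch at a point near $o$ where $\eps^2=x$. Thus $f(x)=\zeta+1/\zeta$, and the $D$ roots coincide. It follows that $R=\det C\,(x-H(\zeta))^D$, where $H$ is a Laurent polynomial, read from the coefficient of $x^{D-1}$. This identity extends to all $\zeta$. Setting $x=0$ shows that $(H/F)^D$ is a nonzero constant, which gives (\ref{single}) with $c\in\C^\star$. Putting $\zeta=e^{\lambda\eps}$, dividing by $\eps^{2D}$ and letting $\eps\to0$, we get
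\[
\prod_{\nu\in\cV}\det\cP_\nu(\lambda)=\det C\,(1+\lambda^2/c)^D .
\]
So $c$ is real, and the last assertion of the theorem is proved.

\emph{Step 3. Either $N=1$ or (a) holds.} The branches are now the $4N$ distinct solutions of $F(\zeta)=c\eps^2$. If there are two classes, each has two elements by Step 1, and $N=1$. Suppose that there is only one class. Each zero $\kappa$ of $F$ is then the value at $o$ of a branch $\kappa\xi^{\pm1}$. From $F(\kappa\xi^{\pm1})=c\eps^2=F(\xi^{\pm1})$ we deduce that $F(\kappa\zeta)=F(\zeta)$ identically. The numbers $\kappa$ with this last property form a group, and each of them is a double zero of $F$. So the zeros of $F$ are all double and form a group of order $2N$. With the normalization (\ref{taylor}), this is (a).

\emph{Step 4. The two remaining families.} Assume (\ref{single}) with $c\in\R^\star$. In case (a), the roots of $R(\eps,\cdot)$ solve $\zeta^{2N}+\zeta^{-2N}=2-4N^2c\eps^2$. They can lie on the unit circle only if $c>0$. If $c>0$, they are all roots of unity when $\eps=\sin(\pi a)/(N\sqrt c)$ with $a\in\mathbb Q\,\cap\,]0,1[$, so $\mathcal I$ is infinite.

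If $N=1$, then $F=y-\eta y^2$ with $y=2-\zeta-1/\zeta$, and $|\zeta|=1$ if and only if $y\in[0,4]$. The solutions of $y-\eta y^2=c\eps^2$ satisfy $y_1+y_2=1/\eta$ and $y_1y_2=c\eps^2/\eta\neq0$. They can both lie in $[0,4]$ only if $\eta\geq1/8$ and $c>0$, and for $\eta=1/8$ this allows a single delay. Conversely, let $\eta>1/8$ and $c>0$. For $\eps$ slightly less than $(4\eta c)^{-1/2}$, the solutions $(1\mp\sqrt{1-4\eta c\eps^2})/(2\eta)$ lie in $]0,4[$. The roots of $R$ are then $e^{\pm i\theta_1},e^{\pm i\theta_2}$, with $0<\theta_1<\theta_2<\pi$. The ratio $\theta_1/\theta_2$ is continuous and strictly increasing in $\eps$, so it is rational for infinitely many delays.
\end{proof}

\begin{corollary}
Let $\Box_\eps$ be consistent, with $\gamma_{-N}\gamma_N\neq0$.
\begin{enumerate}
\item Let $d\geq2$, $|\cQ_0|=2d$, $\cQ_0\subset i\R^\star$ and $\det C_n\neq0$. The hypothesis of \cite[Theorem 5.1(3)]{RS} on $\tQ_0$ holds for at most finitely many delays. Nevertheless, if D.E.L. is real, it has a choreography of $n$ distinct particles for every small delay.
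\item Let $d\geq1$, $|\cQ_0\cup\cQ_n|=4d$ and $0\notin\cQ_0\cup\cQ_n$. The criterion of \cite[Theorem 5.1(2)]{RS} for the periodicity of all pseudo-periodic solutions of D.E.L. holds for at most finitely many delays.
\end{enumerate}
\end{corollary}

\begin{proof}
The two conditions of \cite{RS} imply $\eps\in\mathcal I$, for $\cV=\{0\}$ and $\cV=\{0,n\}$ respectively, and Theorem \ref{thmiso} applies. For the existence statement, apply Lemma \ref{lemcont} to the classical choreography with one frequency given by Theorem \ref{thmexist}. It shows that $\tQ_0$ meets $i\R^\star$ for all small $\eps$, and we conclude by Theorem \ref{thmexist} again.
\end{proof}

\section{Examples of choreographies}

The experiments of \cite[Section 6]{RS} take $J_5=0$, $J_6=J_7=0$ and the operators $(\gamma_{-1},\gamma_0,\gamma_1)=(-\frac12+i\beta,-2i\beta,\frac12+i\beta)$ with $\beta\in\R$. Here $G=\zeta-1/\zeta$ and $F=y-(\frac14+\beta^2)y^2$, where $y=2-\zeta-1/\zeta$, so D.E.L. is real. The maximum of $F$ on the unit circle is $1/(1+4\beta^2)$, and
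\[
\omega_\ell(\eps)=\omega_\ell+\frac{1+3\beta^2}{6}\,\omega_\ell^3\eps^2+O(\eps^4).
\]

In the planar example, $\cQ_0=\{\pm2i,\pm5i\}$. By Theorem \ref{thmexist}, discrete choreographies of distinct particles exist exactly when $\eps\leq1/(2\sqrt{1+4\beta^2})$, whereas the hypothesis of \cite{RS} covers at most finitely many delays. For $n\notin\{2,5\}$, there are classical choreographies of period $2\pi$ with both frequencies. For them $p=2$ and $w=-35(1+3\beta^2)$, and the sharp bound (\ref{period}) becomes
\[
\liminf_{\eps\to0}\ \eps^2T_\eps\geq\frac{2\pi n}{35(1+3\beta^2)} .
\]

In the spatial example, the classical roots are $\pm i,\pm2i,\pm3i$. For $n\geq4$, there are classical choreographies of period $2\pi$ with all three frequencies. By Theorem \ref{thmconv}, none of them is a limit of periodic solutions of D.E.L., for this or any other consistent scale derivative. This is compatible with the convergence conjectured at the end of \cite{RS}, which concerns pseudo-periodic solutions of a Dirichlet problem and is not addressed here. It means that discrete solutions approaching such a choreography cannot be periodic once $\eps$ is small.

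We finally show that \eqref{H} cannot simply be removed from Theorem \ref{thmconv}. Take the forward difference $g(\zeta)=\zeta-1$, $d=4$, and
\[
J_1=I_4,\quad J_2=-\operatorname{diag}(3,3,0,0),\quad J_5=\operatorname{diag}(J,J),\quad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\]
the other $J_k$ being zero. Let $J\bv=i\bv$ with $\bv\neq0$. The matrix $\eps^2\tP_\nu(\eps,i\mu)$ multiplies the vectors $(\bv,0)$ and $(0,\bv)$ by
\[
c\eps^2-2+2\sqrt{1+\eps^2}\,\cos(\mu\eps-\arctan\eps),
\]
with $c=3$ and $c=0$ respectively. For $c=3$, this expression has real zeros $\mu_3(\eps)\to3$ and $\mu_{-1}(\eps)\to-1$. For $c=0$, it has the zeros $0$ and $\mu_2(\eps)\to2$. In each case the two zeros add up to $2\eps^{-1}\arctan\eps$, so $\mu_3+\mu_{-1}=\mu_2$ identically.

Whether or not $\mu_{-1}/\mu_2$ is constant, there are arbitrarily small delays for which it equals $m_{-1}/m_2$, with integers $m_k\equiv k\pmod n$ and $m_2>0$. Then $\mu_3/\mu_2=m_3/m_2$, where $m_3=m_2-m_{-1}\equiv3\pmod n$. The function $\big((e^{i\mu_3t}+e^{i\mu_{-1}t})\bv,\ e^{i\mu_2t}\bv\big)$ and the period $2\pi m_2/\mu_2$ generate discrete choreographies. They converge to a classical one with the three frequencies $1$, $2$ and $3$.

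\end{document}
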